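\documentclass{article}
\usepackage{times}
\usepackage{dsfont}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\TwoChoices}{\mbox{\textsc{2-Choices}}}
\newcommand{\Ex}[1]{\mathbf{E}\left[ #1 \right]}
\newcommand{\Prob}[1]{\mathbf{P}\left( #1 \right)}
\newcommand{\cond}{\ \middle| \ }
\newcommand{\bone}{\mathds{1}}
\newcommand{\bc}[1]{\mathbf{c}^{(#1)}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\bigO}{\mathcal{O}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Metastability of the 2-Choices Dynamics via\\ a Square-Root Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the \TwoChoices{} dynamics on regular networks made of two expanders joined by a sparse cut.
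Cruciani, Natale, and Scornavacca showed that, with constant probability, a random coloring evolves in $\bigO(\log n)$ rounds into one that separates the two communities up to $\bigO(\log n/\log\log n)$ outliers, and that such a separation survives for polynomially many rounds with high probability.
We give a short, self-contained proof of their theorem.

The proof follows the \emph{square root} of the number of outliers.
On this scale the cut, the imperfect expansion, and the sampling noise each cost an additive constant per round.
Markov's inequality then controls the whole trajectory at once, with no division into phases, no Chernoff bounds, and no Poisson approximation.
The argument also gives slightly more: the configuration that is reached has only $\bigO(1)$ outliers.
\end{abstract}

\section{Introduction}

In a \emph{dynamics}, all the nodes of a network repeatedly apply one fixed local rule to revise their states.
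This work concerns the \TwoChoices{} dynamics (Definition~\ref{def:2choices}), under which a node polls two random neighbors and copies their color whenever they agree.
On a good expander this rule quickly produces consensus~\cite{CER14,CER15,SS20}.
Cruciani, Natale, and Scornavacca~\cite{CNS19} proved that, on two expanders joined by a sparse cut, it may instead produce a long-lived disagreement that marks out the two communities.
We give a simpler proof of this result, their main theorem.

\begin{center}
\fbox{\parbox{0.9\columnwidth}{
\textbf{Informal description of Theorem~\ref{theorem:main} and of its proof.}
From a random coloring, with constant probability, the two communities quickly settle on opposite colors, and they keep them for a long time.
The reason is that, in each community, the square root of the number of wrongly colored nodes is bounded by a one-dimensional recursion with an error of constant mean, whatever the other community does.
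The drift of the recursion dwarfs this error except at the two ends of the trajectory, so the failure probabilities of all the rounds add up to a small constant.}}
\end{center}

\subsection{Label propagation and evolutionary dynamics}

\emph{Label Propagation Algorithms} look for communities by letting nodes adopt labels that are popular around them~\cite{RAK07}.
A variant in which each node reads its entire neighborhood was analyzed on dense stochastic block models in~\cite{KPS13}.
In~\cite{CNS19}, Theorem~\ref{theorem:main} is the basis of an algorithm that runs $\bigO(\log n)$ copies of the \TwoChoices{} dynamics, in each of which a node reads two labels per round.
The same work interprets the theorem as a model of speciation without complete geographical isolation.
We refer to it for both applications.

\subsection{Computational dynamics}

On the complete graph, the \TwoChoices{} dynamics with two colors reaches consensus in $\bigO(\log n)$ rounds with high probability~\cite{DGM11}.
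Cooper et al.~\cite{CER14,CER15,CRRS17} treated expanders with an initial bias, by bounding the expected effect of a round through the second eigenvalue.
Shimizu and Shiraga removed the need for an initial bias on strong expanders~\cite{SS20}.
They also located the cut density below which consensus can take exponential time on the stochastic block model, by comparing the process with a deterministic orbit~\cite{SS19}.
These results concern the consensus time and do not contain Theorem~\ref{theorem:main}.

Such analyses usually cut the trajectory into ranges of the bias and argue separately in each; there are four ranges in~\cite{SS20}.
The proof in~\cite{CNS19}, the only earlier proof of Theorem~\ref{theorem:main} that we know of, takes the bias from $\Theta(\sqrt n)$ to $\sqrt n\log n$, then to $n/2$, then to $n-\log n$, and finally to $n-\bigO(\log n/\log\log n)$.
It uses the Berry--Esseen theorem, an estimate of an infinite product, additive and multiplicative Chernoff bounds, and Le~Cam's theorem.

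\subsubsection{Comparison with our proof.}

We replace the four stages by one induction (Lemma~\ref{lemma:convergence}), based on one inequality that holds in every configuration (Lemma~\ref{lemma:recursion}).
The inequality does not mention the other community, so there is no dependence between the two biases to handle.
For metastability we replace Le~Cam's theorem by a union bound over sets of nodes (Lemma~\ref{lemma:metastability}).
This also avoids the additive error of the Poisson approximation, whose bound of $\bigO(\log^3 n/n)$ per round in~\cite{CNS19} is too large to be summed over $n^c$ rounds.

Several ingredients come from earlier work.
The spectral estimate in Lemma~\ref{lemma:expectation} is due to Cooper et al.~\cite{CER15,CRRS17}.
From~\cite{CNS19} we keep the lucky initialization, the formula~\eqref{eq:mean} with the bound $1/2$ on each term of its last sum, and the observation that the expected number of outliers is bounded near a clustered configuration.
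Taking square roots to stabilize the variance of a count is a classical device in statistics~\cite{Bar36}.
Deterministic round targets whose failure probabilities, obtained from two moments, have a bounded sum were used for rumor spreading by Doerr and Kostrygin~\cite{DK17}.
Our contribution is to show that the square root turns all three sources of error into constants at once, and that one explicit sequence of targets then covers the entire evolution.

\section{Notation}

Logarithms are natural unless a base is shown, $\norm{\cdot}$ is the Euclidean norm, $\bone$ is the all-ones vector, and $\bone_S$ is the indicator vector of a set $S$.

\begin{definition}[Clustered regular graph~\cite{BCN17}]
A graph is \emph{$(2n,d,b)$-clustered regular} if it is $d$-regular and its nodes are partitioned into two \emph{communities} $V_1,V_2$ of size $n$, so that each node has exactly $b$ neighbors outside its community.
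\end{definition}

Each community induces an $a$-regular graph, where $a:=d-b$.
Let $\bar P_i$ be the transition matrix of the simple random walk on the graph induced by $V_i$.
It is symmetric and fixes $\bone$.
Let $\lambda$ be the largest absolute value of an eigenvalue of $\bar P_1$ or $\bar P_2$ on the orthogonal complement of $\bone$.

The \emph{configuration} $\bc{t}$ assigns to each node its color at time $t$, \emph{red} or \emph{blue}.
In a \emph{random initialization} the colors of $\bc{0}$ are independent and uniform.

\begin{definition}[2-Choices dynamics]
\label{def:2choices}
To obtain $\bc{t+1}$, every node independently draws two uniform neighbors, with replacement.
It takes their color if they agree in $\bc{t}$, and it retains its own color otherwise.
\end{definition}

The \emph{bias} $s_i$ is the number of red nodes minus the number of blue nodes in $V_i$.
The next definition is the one in~\cite{CNS19}, with the hidden constant given a name.

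\begin{definition}[Almost-clustered configuration]
\label{def:almost}
Let $K>0$ be a constant and let $k:=K\log n/\log\log n$.
A configuration is \emph{$K$-almost-clustered} if $s_1s_2<0$ and $|s_1|,|s_2|\geq n-2k$.
\end{definition}

We call \emph{outliers} the blue nodes of $V_1$ and the red nodes of $V_2$, and we write $X_i^{(t)}$ for the number of outliers in $V_i$ at time $t$.
Thus $s_1=n-2X_1$ and $-s_2=n-2X_2$.
For large $n$, a configuration is $K$-almost-clustered exactly when $X_1,X_2\leq k$, possibly after exchanging the two colors.
Given $\bc{t}$, the count $X_i^{(t+1)}$ is a sum of independent Bernoulli variables, one for each node of $V_i$.

\section{Analysis of the \TwoChoices{} dynamics}
\label{sec:analysis}

We now state the theorem and derive it from four lemmas, which are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Constant probability of clustering; Theorem~1 of~\cite{CNS19}]
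\label{theorem:main}
Fix constants $c_1,c_2>0$, $c\in\mathbb{N}$, and $K>c$.
Let $G$ be a $(2n,d,b)$-clustered regular graph with $\frac bd\leq c_1n^{-1/2}$ and $\lambda\leq c_2n^{-1/4}$, where $n$ is sufficiently large.
Consider the following events for the \TwoChoices{} dynamics on $G$:
\begin{quote}
$\xi$: a $K$-almost-clustered configuration occurs within $\bigO(\log n)$ rounds;\\
$\xi_c$: all of $\bc{1},\dots,\bc{n^c}$ are $K$-almost-clustered.
\end{quote}
Then
\[
\Prob{\xi}\geq\gamma_1
\quad\text{and}\quad
\Prob{\xi_c}\geq 1-n^{-\gamma_2},
\]
the former under a random initialization and the latter from every $K$-almost-clustered $\bc{0}$.
Here $\gamma_1>0$ depends only on $c_1$ and $c_2$, and $\gamma_2=(K-c)/2$.
\end{theorem}

Since every $K>c$ is allowed, the second bound applies to any start with $\bigO(\log n/\log\log n)$ outliers.
The dependence of $K$ on $c$, left implicit in~\cite{CNS19}, cannot be avoided (Remark~\ref{remark:constant}).

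\begin{proof}
There are three steps:
\begin{enumerate}
\item In every round, the square root of the number of outliers obeys a fixed recursion, up to an error of constant size (Lemmas~\ref{lemma:expectation} and~\ref{lemma:recursion});
\item A large constant head start on this scale leads to $\bigO(1)$ outliers in $\bigO(\log n)$ rounds, with constant probability (Lemma~\ref{lemma:convergence});
\item A community with at most $k$ outliers exceeds $k$ in the next round with probability at most $n^{-K+o(1)}$ (Lemma~\ref{lemma:metastability}).
\end{enumerate}
Each lemma concerns one community $V_i$ and assumes nothing about the colors in the other.

We begin with the mean effect of a round.
The first entry of the minimum below will give convergence, and the second will give metastability.

\begin{restatable}[Expected number of outliers]{lemma}{lemmaexpectation}
\label{lemma:expectation}
Let $\bc{t}$ be any configuration, let $x:=X_i^{(t)}$, and let $\rho:=\sqrt{x^2/n+\lambda^2x}$. Then
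\[
\mu:=\Ex{X_i^{(t+1)}\cond\bc{t}}\leq(\rho+c_1)^2+x\cdot\min\left\{\frac12,\ 2\rho+\frac{2b}{d}\right\}.
\]
\end{restatable}

Next we take square roots. Define
\[
Z_t:=\sqrt{X_i^{(t)}},\qquad
r:=\sqrt{\frac n2},\qquad
g(z):=\frac z4\left(3+\frac{z^2}{r^2}\right),\qquad
C:=1+c_1+c_2^2.
\]
The map $g$ is increasing.
It fixes $0$, which stands for a community without outliers, and $r$, which stands for an evenly split one, and it moves every point between them toward $0$.
The three terms of $C$ pay for the sampling noise, the cut, and the expansion.

\begin{restatable}[Square-root recursion]{lemma}{lemmarecursion}
\label{lemma:recursion}
For every configuration $\bc{t}$ and every $\delta>0$,
\[
\Prob{Z_{t+1}>g(Z_t)+\delta\cond\bc{t}}\leq\frac{C}{\delta}.
\]
\end{restatable}

We then compare $Z_t$ with a logistic curve that descends from about $r-h$ to at most $h$.
The curve uses at most half of the drift of $g$, and the rest is available as the tolerance $\delta$.
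The tolerances are of order $h$ at both ends and grow geometrically toward the middle, so their reciprocals sum to $\bigO(1/h)$.

\begin{restatable}[Convergence]{lemma}{lemmaconvergence}
\label{lemma:convergence}
Let $0<h<r$ and $T:=\lceil 2\log_{9/8}(r/h)\rceil$.
For every configuration $\bc{0}$ with $Z_0\leq r-h$,
\[
\Prob{Z_T>h\cond\bc{0}}\leq\frac{288\,C}{h}.
\]
\end{restatable}

Take $h:=4\cdot 288\,C$, so that this probability is at most $1/4$ and $T=\bigO(\log n)$.
The condition $Z_0\leq r-h$ reads $X_i^{(0)}\leq n/2-h\sqrt{2n}+h^2$.
Under a random initialization, $X_1^{(0)}$ and $X_2^{(0)}$ are independent $\mathrm{Bin}(n,1/2)$ variables.
By the de~Moivre--Laplace theorem (Theorem~\ref{thm:clt}), each meets the condition with probability at least $\Phi(-3h)$ for large $n$, because $3>2\sqrt2$.
When both do, Lemma~\ref{lemma:convergence} and a union bound give $X_1^{(T)},X_2^{(T)}\leq h^2$ with probability at least $1/2$.
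Since $h^2\leq k$ for large $n$,
\[
\Prob{\xi}\geq\gamma_1:=\tfrac12\,\Phi(-3h)^2.
\]

It remains to show that the number of outliers stays small.

\begin{restatable}[Metastability]{lemma}{lemmametastability}
\label{lemma:metastability}
Uniformly over the configurations $\bc{t}$ with $X_i^{(t)}\leq k$,
\[
\Prob{X_i^{(t+1)}>k\cond\bc{t}}\leq n^{-K+o(1)}.
\]
\end{restatable}

Let $\bc{0}$ be $K$-almost-clustered.
By the symmetry between the colors we may assume $X_1^{(0)},X_2^{(0)}\leq k$.
If $\xi_c$ fails, then $X_i^{(t)}\leq k<X_i^{(t+1)}$ for some $i\in\{1,2\}$ and some $t<n^c$.
By Lemma~\ref{lemma:metastability}, this has probability at most $2n^{c-K+o(1)}$, which is at most $n^{-\gamma_2}$ for large $n$.
\end{proof}

\section{Conclusions and future work}

On the square-root scale, the clustering theorem of~\cite{CNS19} reduces to a one-dimensional recursion with errors of constant size.
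This also accounts for the exponents in its hypotheses: the cut contributes an error of $\frac bd\sqrt n$ and the expansion an error of at most $\lambda^2\sqrt n$, and the hypotheses say that neither exceeds the order of the sampling noise.

We made no attempt to optimize $\gamma_1$.
Moreover, Markov's inequality gives only a tail of order $1/h$ in Lemma~\ref{lemma:convergence}.
This is all that Theorem~\ref{theorem:main} needs, but it does not recover the high-probability convergence from bias $\sqrt n\log n$ that~\cite{CNS19} uses for its second theorem, on Community-Sensitive Labeling, which we do not treat here.
It would be interesting to find an equally short analysis of that algorithm, and to see whether the same change of scale helps on irregular graphs or with more than two colors.

\appendix
\section{Omitted Proofs of Section~\ref{sec:analysis}}
\label{app:proofs}

\lemmaexpectation*
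\begin{proof}[Proof of Lemma~\ref{lemma:expectation}]
By symmetry let $i=1$, and let $B_1$ be the set of the $x$ blue nodes of $V_1$.
For $u\in V_1$, let $p_u$ be the fraction of the $d$ neighbors of $u$ that are blue.
The node $u$ ends the round blue if both of its samples are blue, or if they disagree and $u\in B_1$. Hence
\begin{equation}
\label{eq:mean}
\mu=\norm{p}^2+\sum_{u\in B_1}2p_u(1-p_u).
\end{equation}
Let $q:=\bar P_1\bone_{B_1}$.
The node $u$ has $aq_u$ blue neighbors in $V_1$ and at most $b$ in $V_2$, so $0\leq p_u\leq q_u+b/d$.
Write $\bone_{B_1}=\frac xn\bone+f$, where $f\perp\bone$ and $\norm{f}^2\leq x$.
Then $q=\frac xn\bone+\bar P_1f$ is an orthogonal sum, so $\norm{q}^2\leq x^2/n+\lambda^2x=\rho^2$. Therefore
\[
\norm{p}\leq\rho+\frac bd\sqrt n\leq\rho+c_1
\qquad\text{and}\qquad
p_u\leq\rho+\frac bd\quad\text{for all }u\in V_1.
\]
Substitute these in~\eqref{eq:mean}, using $2p_u(1-p_u)\leq\min\{1/2,\,2p_u\}$.
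\end{proof}

\lemmarecursion*
\begin{proof}[Proof of Lemma~\ref{lemma:recursion}]
Condition on $\bc{t}$, and let $x,\rho,\mu$ be as in Lemma~\ref{lemma:expectation}.
That lemma gives $\mu\leq(\rho+c_1)^2+x/2\leq\big(\sqrt{\rho^2+x/2}+c_1\big)^2$.
Using $\sqrt y\leq(1+y)/2$ and then $\lambda^2\sqrt x\leq c_2^2$, we get
\begin{align*}
\sqrt\mu
&\leq\sqrt x\,\sqrt{\frac12+\frac xn+\lambda^2}+c_1\\
&\leq\sqrt x\left(\frac34+\frac{x}{2n}+\frac{\lambda^2}{2}\right)+c_1
\leq g(Z_t)+c_1+c_2^2.
\end{align*}
A sum of independent Bernoulli variables has variance at most its mean. Thus, if $\mu>0$,
\[
\Ex{\,|Z_{t+1}-\sqrt\mu|\,}
=\Ex{\frac{|X_i^{(t+1)}-\mu|}{Z_{t+1}+\sqrt\mu}}
\leq\sqrt{\frac{\mathbf{Var}\big[X_i^{(t+1)}\big]}{\mu}}\leq1,
\]
and if $\mu=0$ the left side is $0$.
So $Z_{t+1}-g(Z_t)$ is at most $c_1+c_2^2+|Z_{t+1}-\sqrt\mu|$, a nonnegative variable of mean at most $C$.
Markov's inequality completes the proof.
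\end{proof}

\lemmaconvergence*
\begin{proof}[Proof of Lemma~\ref{lemma:convergence}]
Define targets $z_t$ and tolerances $\delta_t$ by
\[
w_t:=\frac hr\left(\frac98\right)^{t},\qquad
z_t:=\frac{r}{1+w_t},\qquad
\delta_t:=\frac{r\,w_t}{8(1+w_t)^2}.
\]
The choice of $T$ means that $w_{T-1}<r/h\leq w_T$.
Hence $z_T\leq r/w_T\leq h$, while $z_0\geq r(1-w_0)=r-h\geq Z_0$. Moreover,
\[
z_t-g(z_t)=\frac{z_t}{4}\left(1-\frac{z_t^2}{r^2}\right)\geq\frac{z_t}{4}\left(1-\frac{z_t}{r}\right)=2\delta_t
\]
and
\[
z_t-z_{t+1}=\frac{r\,w_t}{8(1+w_t)(1+w_{t+1})}\leq\delta_t,
\]
so $g(z_t)+\delta_t\leq z_{t+1}$.

Suppose that $Z_{t+1}\leq g(Z_t)+\delta_t$ for all $t<T$.
Since $g$ is increasing, induction gives $Z_t\leq z_t$ for all $t\leq T$, and in particular $Z_T\leq h$.
By Lemma~\ref{lemma:recursion} and a union bound, the supposition fails with probability at most
\[
\sum_{t<T}\frac{C}{\delta_t}
\leq\frac{16\,C}{r}\sum_{t<T}\left(w_t+\frac1{w_t}\right)
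\leq\frac{16\,C}{r}\left(9w_{T-1}+\frac{9}{w_0}\right)
\leq\frac{288\,C}{h},
\]
where we used $(1+w)^2\leq2(1+w^2)$ and summed two geometric series of ratio $8/9$.
\end{proof}

\lemmametastability*
\begin{proof}[Proof of Lemma~\ref{lemma:metastability}]
For $x\leq k$, both $\rho$ and $b/d$ are $\bigO(n^{-1/4}\log n)$.
The second entry of the minimum in Lemma~\ref{lemma:expectation} therefore gives $\mu\leq c_1^2+o(1)$.
Let $\pi_u$ be the probability, given $\bc{t}$, that $u\in V_i$ is an outlier at time $t+1$, so that $\sum_u\pi_u=\mu$.
Put $m:=\lfloor k\rfloor+1$.
By independence and a union bound over the sets of $m$ nodes,
\[
\Prob{X_i^{(t+1)}\geq m\cond\bc{t}}
\leq\sum_{\substack{S\subseteq V_i\\|S|=m}}\ \prod_{u\in S}\pi_u
\leq\frac{\mu^m}{m!}
\leq\left(\frac{e\mu}{m}\right)^m
\leq n^{-K+o(1)},
\]
because $m\log m=(K+o(1))\log n$ and $m=o(\log n)$.
\end{proof}

\begin{remark}[The constant $K$ must depend on $c$]
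\label{remark:constant}
This remark is not used in the proof.
Suppose that, in addition, $b/d\geq c_0n^{-1/2}$ for a constant $c_0>0$, and let $X_1,X_2\leq k$.
The red nodes of $V_2$ meet at most $kb$ cut edges, so all but at most $2k$ nodes of $V_1$ have at least $b/2$ blue neighbors.
The next value of $X_1$ thus dominates a $\mathrm{Bin}(\lceil n/2\rceil,c_0^2/(4n))$ variable, which equals $m=\lfloor k\rfloor+1$ with probability at least $(\Omega(1)/m)^m=n^{-K-o(1)}$.
A jump to $X_1\geq n-k$ has probability $n^{-\omega(1)}$, by the union bound just used.
So each round leaves the $K$-almost-clustered configurations with probability at least $n^{-K-o(1)}$, and $\Prob{\xi_c}\to0$ whenever $K<c$.
\end{remark}

\section{Mathematical Tools}

Apart from elementary inequalities and the spectral theorem for symmetric matrices, we use only the following classical result.

\begin{theorem}[de Moivre--Laplace]
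\label{thm:clt}
Let $Y_n\sim\mathrm{Bin}(n,1/2)$ and let $\Phi$ be the standard normal distribution function.
For every fixed $y\in\mathbb{R}$,
\[
\lim_{n\to\infty}\Prob{Y_n\leq\frac n2+\frac{y\sqrt n}{2}}=\Phi(y).
\]
\end{theorem}

\end{document}
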